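\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Calling Agents to the Queue: Dynamic Information Design\\ for a Non-atomic Service Scheduling Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A queue opens at a random time, known to a planner but not to a continuum of agents who choose when to join it. Heydaribeni and Savla let the planner recommend arrival times in advance. We allow arbitrary private and randomized communication over time. For every prior with finite mean, we minimize the social cost over all equilibria in which no queue forms after the server has idled, a restriction weaker than their standing assumption. The optimal arrival process is the unique solution of a convex program. It is implemented by one private message per agent, ``come now'', and it is the only equilibrium arrival process under these messages. If the prior has an increasing hazard rate, each agent is called at a secret deadline or when the server is ready for her, whichever comes first, and the deadlines solve a scalar differential equation. Without any restriction on the queue, we characterize the priors for which information alone achieves the social optimum. They include all exponential priors with rate below an explicit threshold. Advance recommendations never achieve the social optimum.
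\end{abstract}

\section{Introduction}

Customers who compete for early service often wait in a line that does nothing to speed the service up. Tolls and enforced appointments can remove this waste, but many operators can use neither. What they do control is information, such as the time at which service will begin. Information design \cite{KG,BM} asks how much can be achieved with this instrument alone.

The choice of when to join a queue has been studied since \cite{Vickrey,GH}; see \cite{HR} for a survey. In the fluid model with linear waiting and lateness costs and a known opening time, the equilibrium costs twice the social optimum \cite{JJS}. Heydaribeni and Savla \cite{HS} made the opening time random and introduced a planner who privately recommends an arrival time to each agent. They computed the full information and no information equilibria, gave conditions under which obedience forces the full information outcome, and solved discretized examples as problems of moments. How far information can reduce the cost, and by what policy, was left open.

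Other work on information in queues treats public signals about capacities or travel times \cite{ADL,GKWZ}, announcements in a waiting-line auction \cite{HT}, and customers whose arrival times are exogenous \cite{LI,CT}. Full implementation in static non-atomic games with finitely many actions is studied in \cite{KST}. The idea of withholding a recommendation until it is to be carried out goes back to Myerson \cite{Myerson}. It underlies the ``beeps'' of Ely \cite{Ely} and later work on persuading an agent to wait \cite{FT,KSZ}. We use the same idea. The difficulty here is that an agent's payoff is produced by the queue, which depends on the messages sent to everyone else.

In this paper, we keep the game of \cite{HS} and let the planner choose the timing of the messages as well as their content. The timing matters for a simple reason. An agent who knows her arrival time in advance can come slightly earlier, and only a queue deters her from doing so. An agent who is waiting for a call can come earlier only by guessing, at the risk of arriving long before the service starts.

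Our contributions are as follows. They hold for priors with finite mean and positive weights on both waiting and lateness.
\begin{enumerate}
\item We solve the planner's problem over all information policies and all equilibria in which no queue forms after the server has idled (Theorem~\ref{main}). The incentive not to come early gives a convex program. The main step is to prove, with no regularity of the prior, that under its solution nobody wants to come late.
\item The optimal policy has a unique equilibrium arrival process (Theorem~\ref{unique}), so the planner need not select an equilibrium.
\item We give a necessary and sufficient condition for information to achieve the social optimum (Theorem~\ref{first}). Advance recommendations never achieve it. Within the class in item 1, they are strictly worse than our policy for every nondegenerate prior (Theorem~\ref{oneshot}).
\item For priors with an increasing hazard rate, we find the policy explicitly (Theorem~\ref{ifr}).
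\end{enumerate}

Section~\ref{model} describes the model and Section~\ref{obed} derives the convex program. Section~\ref{struct} contains the main results. Section~\ref{extremes} compares them with the social optimum and with advance recommendations. Explicit solutions are given in Section~\ref{deadline} and evaluated in Section~\ref{num}, and Section~\ref{concl} concludes. All proofs are in the Appendix.

\section{Problem Formulation}\label{model}

A first-come first-served server opens at a random time $\tau\ge0$ and serves a unit mass of agents at rate $\mu$. We measure times and costs in units of $1/\mu$, so that the rate is $1$. Let $\bar F(y)=\PP(\tau>y)$ for $y\in\RR$, and let $\bar t=1+\operatorname{ess\,sup}\tau\le\infty$. As in \cite{HS}, the planner knows $\tau$ and commits to a policy, agents learn about $\tau$ and the queue only from the planner, and joining is irreversible.

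An arrival process is a distribution function $M$ on $\RR$. We write $R=1-M$ for the mass that has not yet arrived, and $m=M'$ when there is a density. The cumulative idle time of the server, and the time at which an agent who joins at $t$ is served, are
\[
I(t)=\sup_{s\le t}\,(s-\tau-M(s))^+,\qquad D(t)=\tau+M(t)+I(t)\ge t .
\]
The function $I$ is continuous, and $\de I$ is carried by $\{t:D(t)=t\}$. The cost of joining at $t$ is that of \cite{HS}:
\begin{equation}\label{cost}
C(t)=c\,(D(t)-t)+(1-c)(D(t)-\tau)=M(t)+I(t)+c(\tau-t).
\end{equation}
Ties are broken at random, so at an atom $M(t)$ is replaced in \eqref{cost} by $(M(t-)+M(t))/2$.

\begin{definition}[Equilibrium]
An \emph{information policy} is a probability space carrying $\tau$, a $\sigma$-field $\mathcal G\supseteq\sigma(\tau)$ of aggregate events, and a filtration $(\mathcal F_t)_{t\in\RR}$ describing what a randomly chosen agent knows. An \emph{equilibrium} is a finite stopping time $T$ such that $\E C(T)\le\E C(T')$ for all finite stopping times $T'$, where $C$ is generated by $M(t)=\PP(T\le t\mid\mathcal G)$. Its social cost is $\bar s=\E C(T)$.
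\end{definition}

This covers public and private messages, randomization, and unequal treatment of agents. The obedient direct signaling strategies of \cite{HS} are the equilibria with $\mathcal F_t=\sigma(T)$ for all $t$. We call these \emph{one-shot strategies}.

\medskip\noindent\textbf{Assumptions.} Throughout, $0<c<1$ and $\E\tau<\infty$. In particular, $\bar s\le\E C(0)<\infty$ in every equilibrium. We use the following \emph{single queue} assumption only where it is stated.
\begin{enumerate}
\item[(S)] Almost surely, $D(t)=t$ whenever $I(t)>0$.
\end{enumerate}
That is, no queue forms after the server has idled. The standing assumption $m\le1$ of \cite{HS} implies (S), since it gives $I(t)=(t-\tau-M(t))^+$. Assumption (S) also holds, at any arrival rate, if the server never idles while agents are yet to arrive. The latter property is the purpose of assumption (c) in \cite{HS}.

The \emph{just-in-time} arrival process is $R=B_\tau$, where
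\[
B_\tau(t)=\min\{1,(\tau+1-t)^+\}.
\]
By \eqref{cost}, the social cost of any arrival process is $c$ times the mean wait plus $(1-c)(\frac12+\int I\,\de M)$. Its minimum, the \emph{first best}, is therefore $(1-c)/2$, and only $B_\tau$ attains it. The full information equilibrium is $R^F_\tau(t)=\min\{1,c(\tau+1-t)^+\}$, with cost $1-c$ \cite{JJS,HS}.

\section{Obedience Condition}\label{obed}

A \emph{profile} is a random arrival process with $R\le B_\tau$. It may depend on randomness other than $\tau$. A profile has $I(t)=(t-\tau-1)^+$, and its expected social cost is $(1-c)/2+c\,w(R)$, where
\[
w(R)=\E\int_\RR\big(B_\tau(t)-R(t)\big)\,\de t
\]
is the mean wait. Consider the following convex program over profiles:
\begin{equation}\tag{P}\label{P}
\text{minimize } w(R)\quad\text{subject to}\quad
G_R(t):=\tfrac12\,\E R(t)^2-c\int_t^\infty\E R(s)\,\de s\le0\quad\text{for all }t\in\RR .
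\end{equation}
The profile $R^F$ is feasible, so the value is finite. The constraint says that an agent who is still outside at time $t$ does not gain by joining at once.

\begin{lemma}\label{necessary}
If an equilibrium satisfies (S), then $\tilde R=\min\{R,B_\tau\}$ is feasible for \eqref{P}, and
\[
\bar s=\frac{1-c}2+c\,w(\tilde R)+(1-c)\,\E\int_\RR(R-\tilde R)\,\de t .
\]
\end{lemma}

We will attain the resulting lower bound with a policy of the following kind.

\begin{definition}[Calling Rule]
Let $R_\tau$ be a Lipschitz profile that is a function of $\tau$, with rate $m_\tau=-R_\tau'$. For each agent the planner independently draws $x$ uniformly from $(0,1)$, keeps it secret, and calls her at time $T^*=\inf\{t:R_\tau(t)\le x\}$. She observes only her own call and a private random variable $U$ independent of $(\tau,x)$. Here $\mathcal G=\sigma(\tau)$.
\end{definition}

Under a calling rule, a strategy consists of a cutoff $d\in(-\infty,\infty]$ and a response $\psi(t)\ge t$, both depending on $U$. The agent joins at $T=d$ if $d<T^*$, and at $T=\psi(T^*)$ otherwise. Let $C$ be generated by any continuous arrival process that is a function of $\tau$, and put
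\[
\Gamma_C(t)=\E\int_t^\infty R_\tau\,\de C,\qquad \Psi_C(t,s)=\E\big[m_\tau(t)\,(C(s)-C(t))\big],
\]
with $\Gamma_C(\infty)=0$. Conditioning on $U$ gives, for every strategy of finite expected cost,
\begin{equation}\label{decomp}
\E C(T)-\E C(T^*)=-\E\,\Gamma_C(d)+\E\int_{-\infty}^{d}\Psi_C(t,\psi(t))\,\de t .
\end{equation}
Hence obeying the call is a best response to $C$ if and only if
\begin{equation}\label{obedience}
\Gamma_C\le0,\qquad\text{and}\qquad \Psi_C(t,s)\ge0\ \text{ for almost all $t$ and all $s>t$}.
\end{equation}
When $C$ is generated by $R_\tau$ itself, $\Gamma_C=G_R$. Thus \eqref{P} keeps the first condition in \eqref{obedience} and omits the second.

\section{Structural Results}\label{struct}

The first lemma shows that an optimal profile sends agents to wait in line only at times when the constraint binds.

\begin{lemma}\label{slack}
Let $R$ be optimal for \eqref{P}. Then $G_R$ is continuous. On each component $(a,b)$ of $\{G_R<0\}$, almost surely $R(t)=\min\{R(a),B_\tau(t)\}$, where $R(-\infty)=1$. Any two optimal profiles on the same probability space are almost surely equal.
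\end{lemma}

The next lemma compares the optimal arrival processes at different values of $\tau$, which we call states.

\begin{lemma}\label{structure}
Program \eqref{P} has an optimal solution $R^*_\tau$ that is a function of $\tau$. Let $C^*_\tau$ be the cost it generates. For all $\tau<\tau'$ in a set of probability one:
\begin{enumerate}[(i)]
\item $R^*_\tau$ is $1$-Lipschitz;
\item $R^*_\tau\le R^*_{\tau'}$;
\item $R^*_{\tau'}$ is constant on every interval on which $R^*_\tau<\min\{R^*_{\tau'},B_\tau\}$;
\item $C^*_\tau-C^*_{\tau'}$ is nondecreasing in time.
\end{enumerate}
Moreover, $\E R^*_\tau(t)>0$ if and only if $t<\bar t$.
\end{lemma}

In particular, the bound $m\le1$ assumed in \cite{HS} is here a consequence of optimality.

Call $t$ \emph{regular} if $R^*_\tau$ and $C^*_\tau$ are almost surely differentiable at $t$. Almost every $t$ is regular. Call an interval $[t,s]$ \emph{pooled} if there is a constant $r$ such that, almost surely, either $R^*_\tau(t)=0$ or $R^*_\tau(u)=r-c(u-t)$ for all $u\in[t,s]$. The next lemma recovers the omitted obedience condition and identifies when it is tight.

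\begin{lemma}\label{nodelay}
Consider the calling rule of $R^*$. Let $t$ be regular with $\E m_\tau(t)>0$, and let $s>t$. Then $\Psi_{C^*}(t,s)\ge0$, with equality only if $[t,s]$ is pooled.
\end{lemma}

\begin{theorem}[Optimal Policy]\label{main}
For every prior with finite mean, obedience is an equilibrium of the calling rule of $R^*$. It satisfies (S) and has social cost
\[
s^*=\frac{1-c}{2}+c\,w(R^*).
\]
Under any information policy, every equilibrium satisfying (S) has $\bar s\ge s^*$, with equality only if its arrival process is almost surely $R^*_\tau$.
\end{theorem}

The agents might conceivably coordinate on another equilibrium, for instance a rush in which they ignore the calls. This cannot happen.

\begin{theorem}[Full Implementation]\label{unique}
Every equilibrium of the calling rule of $R^*$ has arrival process $R^*_\tau$ almost surely, and hence social cost $s^*$. Assumption (S) is not imposed on these equilibria.
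\end{theorem}

\section{First Best and One-Shot Extremes}\label{extremes}

Let $\lambda_c$ be the unique positive root of $(1-c)(e^{\lambda}-1)=\lambda$.

\begin{theorem}[First Best]\label{first}
Some equilibrium of some information policy attains the first best if and only if
\begin{equation}\label{fb}
(1-c)\int_0^1x\,\bar F(a+x)\,\de x\le c\int_1^\infty\bar F(a+x)\,\de x\qquad\text{for all }a\in\RR .
\end{equation}
In that case every equilibrium of the calling rule of $B_\tau$ attains it. Condition \eqref{fb} holds if $\tau$ has a density with hazard rate at most $\lambda_c$. For the exponential prior with rate $\lambda$, it holds if and only if $\lambda\le\lambda_c$.
\end{theorem}

Theorem~\ref{first} does not assume (S). In the original units, its condition for exponential priors is $\lambda\le\lambda_c\mu$. For these priors, calls remove all waiting and halve the full information cost. Recommendations made in advance cannot do this.

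\begin{theorem}[One-Shot Strategies]\label{oneshot}\leavevmode
\begin{enumerate}[(i)]
\item If $\tau$ is not almost surely constant, every one-shot strategy satisfying (S) has $\bar s>s^*$.
\item No one-shot strategy attains the first best. For every prior, those with $m\le1$ have
\[
\bar s\ge\begin{cases}1-c-\frac1{18},&c\le\frac23,\\[3pt] \frac{1-c}2+\frac32\,c\,(1-c)^2,&c\ge\frac23.\end{cases}
\]
\end{enumerate}
\end{theorem}

\section{Deadline Formulation}\label{deadline}

In this section the prior has an increasing hazard rate, meaning that $\bar F$ is log-concave on $\RR$. This includes every log-concave density.

Define functions $\rho_n$ that vanish on $[\bar t,\infty)$ as follows. For $t<\bar t$, let $\rho_0(t)=1$, and let $\rho_{n+1}(t)$ be the largest $r\in[0,1]$ such that
\begin{equation}\label{iter}
\int_0^r x\,\bar F(t-1+x)\,\de x\le c\int_t^\infty\!\!\int_0^{\rho_n(s)}\bar F(s-1+x)\,\de x\,\de s .
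\end{equation}

\begin{theorem}[Secret Deadlines]\label{ifr}
If $\bar F$ is log-concave, then $\rho_n$ decreases to a nonincreasing function $\rho$, and
\[
R^*_\tau(t)=\min\{B_\tau(t),\rho(t)\}.
\]
On $(-\infty,\bar t)$ the function $\rho$ is positive and continuous, and where $\rho<1$ it satisfies
\begin{equation}\label{ode}
\rho'(t)=-1+(1-c)\,\frac{\int_0^{\rho(t)}\bar F(t-1+x)\,\de x}{\rho(t)\,\bar F(t-1+\rho(t))}.
\end{equation}
\end{theorem}

Thus the agent with label $x$ has a deadline $\inf\{t:\rho(t)\le x\}$ that does not depend on $\tau$. She is called at this deadline or at her service time $\tau+1-x$, whichever is earlier. The planner can run this rule by observing the opening when it occurs, without knowing $\tau$ beforehand.

\begin{corollary}\label{examples}\leavevmode
\begin{enumerate}[(i)]
\item For the exponential prior with rate $\lambda$, $\rho(t)=\min\{1,\lambda_c/\lambda\}$ for $t\ge1$. For $t<1$, $\rho$ follows \eqref{ode} backward until it reaches $1$.
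\item Let $\kappa\in(0,1)$ solve $(1-\kappa)^2=(1-c)(1-\kappa/2)$. For the uniform prior on $[0,b]$ with $b\ge1/\kappa$,
\[
\rho(t)=\min\{1,\kappa(b+1-t)^+\},\qquad s^*=\frac{1-c}2+\frac{c\,(1-\kappa)^2}{6\,b\,\kappa^2}.
\]
\end{enumerate}
\end{corollary}

\section{Numerical Analysis}\label{num}

Table~\ref{tab} evaluates our formulas at the two values of $c$ used in \cite{HS}. For $c=0.5$ we have $\lambda_c\approx1.256$ and $\kappa\approx0.360$. For $c=0.8$ we have $\lambda_c\approx2.660$ and $\kappa\approx0.630$.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\hline
Policy & Prior & $c=0.5$ & $c=0.8$\\
\hline
Full information & any & $0.500$ & $0.200$\\
One-shot with $m\le1$ (lower bound) & any & $0.444$ & $0.148$\\
Calling rule of $R^*$ & uniform on $[0,3]$ & $0.338$ & $0.115$\\
Calling rule of $R^*$ & uniform on $[0,10]$ & $0.276$ & $0.105$\\
Calling rule of $R^*$ & exponential with mean $1$ & $0.250$ & $0.100$\\
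First best & any & $0.250$ & $0.100$\\
\hline
\end{tabular}
\caption{Social cost, in units of $1/\mu$.}\label{tab}
\end{table}

At $c=0.5$, one-shot strategies with $m\le1$ close at most $2/9$ of the gap between full information and the first best. Calls close about $65\%$, about $89\%$, and all of it for the three priors shown.

\section{Conclusion}\label{concl}

We solved the dynamic information design problem for the service scheduling game under assumption (S), for every prior with finite mean. One private call per agent is optimal and leaves a single equilibrium arrival process. For the priors satisfying \eqref{fb}, it attains the first best.

Two questions remain. When \eqref{fb} fails, our lower bound does not cover equilibria in which the server idles and a new queue forms later, and we do not claim that excluding them is without loss. Also, Theorem~\ref{oneshot} bounds the cost of one-shot strategies but does not find the best one.

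\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma \ref{necessary}}

Let $\sigma=\max\{t:I(t)=0\}\in[\tau,\tau+1]$. For $t\le\sigma$ we have $M(t)\ge t-\tau$, so $\tilde R(t)=R(t)$. For $t>\sigma$, (S) gives $M(t)=t-\tau-I(t)$, so $\tilde R(t)=B_\tau(t)$. Thus $R$ and $\tilde R$ generate the same cost $C$, which equals $(1-c)(t-\tau)$ on $[\sigma,\infty)$. With $\tilde M=1-\tilde R$, it follows that
\begin{align*}
\int_{(t,\infty)}(C(s)-C(t))\,\de M(s)
&=\int_{(t,\infty)}(C(s)-C(t))\,\de\tilde M(s)+(1-c)\int_t^\infty(R-\tilde R)\,\de s\\
&\ge\tfrac12\tilde R(t)^2-c\int_t^\infty\tilde R(s)\,\de s .
\end{align*}
The inequality uses \eqref{cost} for $\tilde M$, whose idle time is zero until its last arrival. An atom at $t$ only increases the integral. The expectation of the left side is $\E C(T)-\E C(\min\{T,t\})$, which is nonpositive because $\min\{T,t\}$ is a stopping time. Hence $G_{\tilde R}\le0$.

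The same comparison gives $\int C\,\de M=\int C\,\de\tilde M+(1-c)\int(R-\tilde R)\,\de t$. Taking expectations gives the formula for $\bar s$. \qed

\subsection{Proof of Lemma \ref{slack}}

Write $G=G_R$, which is right-continuous. Suppose that $G\le-\eta$ on a bounded interval $[a',b')$, where $0<\eta<1$. Let $\hat R=\min\{R(a'-),B_\tau\}$ on this interval and $\hat R=R$ elsewhere. Then $\hat R$ is a profile and $\hat R\ge R$. Passing from $R$ to $R+\eta(\hat R-R)$ raises $\frac12\E R^2$ by at most $\eta$, and only on $[a',b')$. It does not lower the integral in $G$. The new profile is therefore feasible, and optimality forces $\hat R=R$ almost surely.

In particular, if $G(t)<0$, then $R(t)=R(t-)$ almost surely, so $G$ is continuous at $t$. If $G(t)=0$, continuity follows from $G(t)\le G(t-)\le0$. Applying the previous paragraph to compact subintervals of $(a,b)$ and letting $a'\downarrow a$ gives the stated formula.

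Let $R^1,R^2$ be optimal and $R=(R^1+R^2)/2$. Then
\[
G_R=\tfrac12(G_{R^1}+G_{R^2})-\tfrac18\,\E(R^1-R^2)^2 .
\]
So $R$ is optimal, and $R^1(t)=R^2(t)$ almost surely wherever $G_R(t)=0$. If $t$ lies in a component $(a,b)$ of $\{G_R<0\}$, then $R^1(a)=R^2(a)=R(a)$. Hence $R^1(t)$ and $R^2(t)$ are both at most $\min\{R(a),B_\tau(t)\}=R(t)$, and so both equal $R(t)$. \qed

\subsection{Proof of Lemma \ref{structure}}

In Steps 1--4, suppose that $\tau$ takes values in $\{0,\delta,2\delta,\dots\}$. The letters $i,j$ denote states of positive probabilities $p_i,p_j$.

\emph{Step 1: existence and absolute continuity.} Conditioning a profile on $\tau$ preserves $w$ and, by Jensen's inequality, feasibility. So we may take a minimizing sequence of functions of $\tau$. Helly's theorem and a diagonal argument give a subsequence that converges in every state, at all but countably many times, to a right-continuous limit. The constraints pass to the limit by dominated convergence and right-continuity, since $\int_t^\infty\E B_\tau\,\de s<\infty$. By Fatou's lemma, the objective of the limit is at most the infimum. In particular the limit tends to $1$ at $-\infty$, so it is an optimal profile $(R_i)$.

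By Lemma~\ref{slack}, $G=G_R$ is continuous, and hence so is each $R_i$. On each component of $\{G<0\}$, all $R_i$ are $1$-Lipschitz, and so is $G$. Since $G$ vanishes elsewhere, it is Lipschitz on $\RR$. Then $\sum_i p_iR_i^2$ is Lipschitz, and so is each of its monotone terms. It follows that each $R_i$ is absolutely continuous and
\begin{equation}\label{Gprime}
G'=\sum_jp_jR_j(c-m_j)\quad\text{a.e.}
\end{equation}

By uniqueness, a profile with the same $\E R(t)$ and no larger $\E R(t)^2$ at every $t$ must equal $R$. We use this in the next two steps.

\emph{Step 2: property (ii).} Let $i<j$ and $A=(p_iR_i+p_jR_j)/(p_i+p_j)$. Replace $R_i$ by $\min\{R_i,A\}$ and $R_j$ by $\max\{R_j,A\}$. Since $A\le B_j$, the result is a profile. It has the same mean and no larger second moment, so nothing has changed. Thus $R_i\le R_j$.

\emph{Step 3: property (iii).} Let $i<j$ and $g=\min\{R_j,B_i\}-R_i\ge0$. Suppose that $g>0$ on $[a,b]$. Put $\nu=p_ip_j/(p_i+p_j)$, $\epsilon=\nu\min_{[a,b]}g$, and
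\[
\phi(t)=\begin{cases}0,&t\ge b,\\ \epsilon\,(R_j(t)-R_j(b)),&a\le t\le b,\\ \min\{\phi(a),\ \nu\min_{[t,a]}g\},&t<a.\end{cases}
\]
Then $\phi$ is continuous and $0\le\phi\le\nu g$. Replace $R_i$ by $R_i+\phi/p_i$ and $R_j$ by $R_j-\phi/p_j$. These functions stay within their bounds. They are nonincreasing on $[a,\infty)$ because $\epsilon\le p_j$. For $t\le u\le t'\le a$ we have $g(u)\ge g(t')-(R_i(t)-R_i(t'))$, whence
\[
0\le\phi(t')-\phi(t)\le\nu\,(R_i(t)-R_i(t')).
\]
So they are also nonincreasing on $(-\infty,a]$. The mean is unchanged, and the second moment changes by $-2\phi(R_j-R_i)+\phi^2/\nu\le0$. Therefore $\phi=0$, and $R_j$ is constant on $[a,b]$.

Ordered differentiable functions have equal derivatives where they touch. So (ii) and (iii) give, at points of differentiability,
\begin{equation}\label{band}
R_i(t)<B_i(t)\quad\Longrightarrow\quad m_j(t)=m_i(t)\,\one\{R_j(t)=R_i(t)\}\quad\text{for all }j>i .
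\end{equation}

\emph{Step 4: property (i).} Suppose it fails, and let $i$ be the smallest state for which $\{m_i>1\}$ has positive measure. Choose $t_0$ in this set such that all the derivatives exist, \eqref{Gprime} holds, and $m_j(t_0)\le1$ for $j<i$. Then $0<R_i(t_0)<B_i(t_0)$. Lemma~\ref{slack} gives $G(t_0)=0$, and hence $G'(t_0)=0$.

Let $b\le i+1$ be the first time after $t_0$ at which $R_i=B_i$, and let $J=\{j:R_j(t_0)>R_i(t_0)\}$. For $j\in J$, property (iii) keeps $R_j$ constant on $[t_0,b]$ as long as it exceeds the nonincreasing function $R_i$. So it is constant on all of $[t_0,b]$. On this interval,
\[
G'=K+\sum_{j\notin J}p_jR_j(1-m_j),\qquad\text{where}\quad K=c\sum_{j\in J}p_jR_j-(1-c)\sum_{j\notin J}p_jR_j ,
\]
and $K$ is nondecreasing.

At $t_0$, each $j<i$ has $R_j=B_j$ by \eqref{band}. Since $R_j\le R_i<1$, it has $m_j=1$ or $R_j=0$. Each $j\ge i$ outside $J$ has $m_j=m_i>1$. Thus $G'(t_0)=0$ gives $K(t_0)>0$, and so $K>0$ on $[t_0,b]$.

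Where $G<0$, all $m_j\le1$ by Lemma~\ref{slack}, so $G'>0$ a.e. on $\{G<0\}\cap(t_0,b)$. Since $G(t_0)=0$, this forces $G=0$ on $[t_0,b]$. Therefore, at almost every time in $(t_0,b)$, some $m_j$ exceeds $1$. Minimality of $i$ gives $j\ge i$, and then \eqref{band} gives $m_i>1$. So $B_i-R_i$ increases on $[t_0,b]$, which contradicts the definition of $b$.

\emph{Step 5: general priors.} Let $\tau_n=2^{-n}\lceil2^n\tau\rceil$, and let $R^n$ be the optimum for $\tau_n$. On a set of states of probability one, the functions $R^n_{\tau_n}(t)$ are nondecreasing in $\tau$ and $1$-Lipschitz in $t$. Apply Helly's theorem in $\tau$ at each rational $t$. This gives a subsequence that converges in every such state, locally uniformly in $t$, to some $R^*_\tau$. Properties (i)--(iii) pass to the limit, and so do the constraints, by domination by $B_{\tau+1}$.

A profile that is feasible for $\tau$ is feasible for $\tau_n$, with objective larger by $\E(\tau_n-\tau)\le2^{-n}$. So Fatou's lemma shows that $R^*$ is optimal.

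\emph{Step 6: property (iv).} Almost everywhere, $(C^*_\tau)'+c=m_\tau+\one\{t>\tau+1\}\in[0,1]$. Let $\tau<\tau'$. If $R^*_\tau(t)<B_\tau(t)$, then $t<\tau+1$, and $m_{\tau'}\le m_\tau$ as in \eqref{band}. If $R^*_\tau(t)=B_\tau(t)$ and $t>\tau$, then $(C^*_\tau)'+c=1$. If $R^*_\tau(t)=B_\tau(t)$ and $t<\tau$, then $R^*_{\tau'}(t)=1$ and $(C^*_{\tau'})'+c=0$. In each case $(C^*_\tau)'\ge(C^*_{\tau'})'$.

\emph{Step 7: the last arrival.} Clearly $R^*(t)=0$ for $t\ge\bar t$. Suppose that $R^*(t_1)=0$ almost surely for some $t_1<\bar t$. Choose $\eta\in(0,1)$ with $\PP(\tau+1\ge t_1+\eta)>0$. On this event replace $R^*$ by
\[
\max\big\{R^*(t),\ c\min\{\eta,(t_1+\eta-t)^+\}\big\}.
\]
This gives a profile with smaller $w$. In each modified state, the quantity $\frac12R(t)^2-c\int_t^\infty R\,\de s$ does not increase. This is clear if $R^*(t)\ge c\eta$, and both values are zero if $t\ge t_1$. In the remaining case the new value is $-c^2\eta(t_1-t)$, and the old value is at least that. So the new profile is feasible, a contradiction. \qed

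\subsection{Proof of Lemma \ref{nodelay}}

We drop the stars and write $G=G_R$ and $\Psi=\Psi_C$. We use Chebyshev's covariance inequality: two nonincreasing functions of a real random variable have nonnegative covariance, which is zero only if one of them is almost surely constant.

\emph{The inequality.} Fix $s$ and let $Y(t)=\int_t^s\Psi(u,s)\,\de u$. Since $G(t)=\int_t^\infty\E[RC']\,\de u$, integration by parts gives
\begin{equation}\label{parts}
\E\big[R(t)(C(s)-C(t))\big]=G(t)-G(s)+Y(t).
\end{equation}
Let $t<\min\{s,\bar t\}$ be regular.

Suppose first that $G(t)<0$. By Lemma~\ref{slack}, $m_\tau(t)>0$ implies $R_\tau(t)=B_\tau(t)$ and $t\ge\tau$. By Lemma~\ref{structure}(i), $R_\tau=B_\tau$ from then on. Hence
\begin{equation}\label{strict}
\Psi(t,s)=(1-c)(s-t)\,\E m(t).
\end{equation}

Suppose next that $G(t)=0$. If $R_\tau(t)=0$, then $m_\tau(t)=0$. On $\{R_\tau(t)>0\}$, the rate $m_\tau(t)=C_\tau'(t)+c$ is nonincreasing in $\tau$ by Lemma~\ref{structure}(iv). By (ii) and (iv), so are $m_\tau(t)/R_\tau(t)$ and $C_\tau(s)-C_\tau(t)$. Apply Chebyshev's inequality to these two functions, under the prior weighted by $R_\tau(t)$. With $\gamma(t)=\E m(t)/\E R(t)$, equation \eqref{parts} gives
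\begin{equation}\label{cheb}
\Psi(t,s)\ge\gamma(t)\,\big(Y(t)-G(s)\big)\ge\gamma(t)\,Y(t).
\end{equation}

If $s<\bar t$, then $\gamma$ is bounded on $(-\infty,s]$. By \eqref{strict} and \eqref{cheb}, $-Y'\ge\gamma\one\{G=0\}Y$ a.e., and $Y(s)=0$. Multiplying by an integrating factor shows that $Y\ge0$ on $(-\infty,s]$. Hence $\Psi(t,s)\ge0$. If $\bar t$ is finite, the case $s=\bar t$ follows by continuity. Beyond $\bar t$, the cost increases at rate $1-c$ in almost every state. This proves the inequality for all $s>t$.

\emph{The equality case.} Suppose that $\Psi(t,s)=0$ and $\E m(t)>0$. Then $s\le\bar t$, and \eqref{strict} and \eqref{cheb} give $G(t)=Y(t)=G(s)=0$. So $\Psi(u,s)=Y(u)=0$ for almost all $u\in(t,s)$. Where $G(u)<0$, \eqref{strict} gives $\E m(u)=0$ and thus $G'(u)\ge0$. It follows that $G=0$ on $[t,s]$, and so $\E[R(u)(m(u)-c)]=0$ for almost all $u\in(t,s)$.

At almost every such $u$, Chebyshev's inequality is tight. So one of $m(u)/R(u)$ and $C(s)-C(u)$ is almost surely constant on $\{R(u)>0\}$. In the first case, $m(u)$ is both nonincreasing and nondecreasing in $\tau$ on this event. In the second, Lemma~\ref{structure}(iv) shows that these states have the same cost increments throughout $[u,s]$. Either way, $m(u)$ is constant on $\{R(u)>0\}$, and so it equals $c$.

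The states with $R(u)=0$ lie below those with $R(u)>0$, and the latter have positive probability. So Lemma~\ref{structure}(iv) gives $C'(u)\ge0$ almost surely. Since \eqref{parts} vanishes, $C$ is constant on $[t,s]$ almost surely on $\{R(t)>0\}$. In these states $m=c$ a.e. on $[t,s]$, and therefore $R<B_\tau$ a.e. there. By Lemma~\ref{structure}(iii), they all have the same $R$ on $[t,s]$. Thus $[t,s]$ is pooled. \qed

\subsection{Proof of Theorem \ref{main}}

Feasibility of $R^*$ and Lemma~\ref{nodelay} give the two conditions in \eqref{obedience}, so obedience is an equilibrium. Every profile satisfies (S). The lower bound is Lemma~\ref{necessary}. Equality in it requires that $R=\tilde R$ be optimal for \eqref{P}, and then $R=R^*$ by Lemma~\ref{slack}. \qed

\subsection{Proof of Theorem \ref{unique}}

Let $T$, given by $(d,\psi)$, be an equilibrium, generating $M,I,D,C$. Starred quantities refer to obedience, and $m_\tau$ is the rate of calls. Put $\Delta=M-M^*$.

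\emph{Step 1: $M$ is continuous.} Let $\zeta$ be the sum of the law of $d$ and the measure $\int e^{-|t|}\PP(\psi(t)\in\cdot)\,\de t$. In every state, $\de M$ is absolutely continuous with respect to $\zeta$, so its atoms lie in a fixed countable set.

Suppose that $\PP(T=s)>0$. Let the agent join at $s-\epsilon$ whenever her plan at that moment is to join at $s$, either by her cutoff or in response to a call already received. Since $\PP(T^*=s)=0$, the indicator of this event tends to $\one\{T=s\}$ almost surely as $\epsilon\downarrow0$. Her gain tends to $\frac12\E(M(s)-M(s-))^2>0$, a contradiction.

\emph{Step 2: both strategies are best responses to both costs.} We use the monotonicity of a single bottleneck, known from \cite{SG}, in the following form. Let $X=C-C^*=D-D^*=\Delta+I-I^*$, which is bounded. Since $\de I$ and $\de I^*$ are carried by $\{D(u)=u\}$ and $\{D^*(u)=u\}$ respectively,
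\[
\int_{-\infty}^tX\,\de\Delta=\tfrac12X(t)^2+\int_{-\infty}^t(D^*(u)-u)\,\de I(u)+\int_{-\infty}^t(D(u)-u)\,\de I^*(u).
\]
All three terms are nonnegative. On the other hand,
\[
\E\int_\RR X\,\de\Delta=\big[\E C(T)-\E C(T^*)\big]+\big[\E C^*(T^*)-\E C^*(T)\big],
\]
and both brackets are nonpositive. So both vanish, and almost surely
\begin{equation}\label{noidle}
D^*(u)=u\quad\text{for $\de I$-almost every }u .
\end{equation}

Thus $T$ and $T^*$ are best responses to both $C$ and $C^*$. In particular, \eqref{obedience} holds for both costs, and \eqref{decomp} has two consequences. First, the continuous function $H=\Gamma_C-\Gamma_{C^*}$ vanishes on the support $Z\subseteq\RR$ of the law of $d$. Second, call $[t,s]$ a \emph{delay interval} if it is pooled, $t$ is regular, and $\Psi_C(t,s)=0$. By Lemma~\ref{nodelay}, $[T^*,T]$ is a delay interval almost surely on $\{T>T^*\}$.

\emph{Step 3: the form of $\Delta$.} For each $u$,
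\[
\Delta(u)=\PP(d\le u)\,R^*_\tau(u)-\int_{-\infty}^um_\tau(t)\,\PP(d\ge t,\ \psi(t)>u)\,\de t .
\]
Almost every $t$ that contributes to the integral starts a delay interval $[t,s]$ with $s>u$. For such $t$, the definition of a pooled interval makes $m_\tau(t)$ a nonrandom multiple of $R^*_\tau(u)$. Hence, almost surely,
\begin{equation}\label{shape}
\Delta(u)=k(u)\,R^*_\tau(u),\qquad k(u)=\PP(d\le u)-n(u),
\end{equation}
where $n(u)\ge0$ is nonrandom, and $n(u)>0$ only if $u\in[t,s)$ for some delay interval $[t,s]$. Countably many such half-open intervals cover $\{n>0\}$, and $k=\E\Delta/\E R^*$ is continuous on $(-\infty,\bar t)$. So one null set of states can be discarded for all $u$ at once.

We claim that $I=0$ on $(-\infty,\tau+1]$. Otherwise \eqref{noidle} gives $u<\tau+1$ with $I(u)>0$ and $D(u)=D^*(u)=u$. Then $\Delta(u)=-I(u)<0$, so $n(u)>0$ and $R^*_\tau(u)>0$. Hence $D^*$ has slope $c<1$ just to the right of $u$, which contradicts $D^*(v)\ge v$ for all $v$. It follows that $C-C^*=\Delta$ up to time $\tau+1$, and
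\begin{equation}\label{H}
H(t)=\E\int_t^\infty R^*_\tau\,\de\Delta .
\end{equation}

Next, $\Delta$ is constant on each delay interval $[t,s]$. To see this, let $A=\{R^*_\tau(t)>0\}$. Calls arrive at rate $c\one_A$ on $[t,s]$. So \eqref{obedience} shows that $\E[C(\cdot)\one_A]$ is nondecreasing there, and $\Psi_C(t,s)=0$ shows that it is constant. On $A$, the cost $C^*$ is constant on $[t,s]$, and by \eqref{shape} $\Delta$ does not depend on the state. So $\Delta$ is constant in time on $A$. Outside $A$ it is zero.

\emph{Step 4: $\Delta=0$.} Consider a component of $\RR\setminus Z$, on which $\PP(d\le u)$ is constant, and a point $u$ in it. If $n(u)=0$, then \eqref{shape} gives $\Delta(v)\le\Delta(u)$ for all $v>u$ in the component. If $n(u)>0$, then $\Delta$ is constant just to the right of $u$. Since $\Delta$ is continuous, it is nonincreasing on the component. By \eqref{H}, $H$ is monotone there.

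Let $t_0=\inf Z\in[-\infty,\infty]$. Since $H$ vanishes on $Z$ and at $+\infty$, it vanishes on $(t_0,\infty)$. By \eqref{shape} and \eqref{H},
\[
\tfrac12\,\de\,\E\Delta^2=k\,\E[R^*_\tau\,\de\Delta]=-k\,\de H\quad\text{on }(-\infty,\bar t).
\]
So $\E\Delta^2$ is constant on $(t_0,\bar t)$. It tends to zero as $u\to\bar t$ and vanishes afterward. Hence $\Delta=0$ on $(t_0,\infty)$. On $(-\infty,t_0)$, $\Delta$ is monotone with limit zero at both ends, so it vanishes there too. \qed

\subsection{Proof of Theorem \ref{first}}

The first best requires $R=B_\tau$, which satisfies (S). By Lemma~\ref{necessary} and Theorem~\ref{main}, it is attainable exactly when $B_\tau$ is feasible for \eqref{P}. In that case $R^*=B_\tau$, and Theorem~\ref{unique} applies. Since $\PP(B_\tau(t)>x)=\bar F(t-1+x)$ for $0\le x<1$,
\[
G_B(a+1)=\int_0^1x\,\bar F(a+x)\,\de x-c\int_0^\infty\min\{x,1\}\,\bar F(a+x)\,\de x .
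\]
So feasibility is \eqref{fb}.

If the hazard rate is at most $\lambda$, then $\bar F(a+x)\le\bar F(a+1)e^{\lambda(1-x)}$ for $x\le1$, and the reverse inequality holds for $x\ge1$. Hence \eqref{fb} follows from $(1-c)(e^\lambda-1-\lambda)/\lambda^2\le c/\lambda$, which is equivalent to $\lambda\le\lambda_c$. For the exponential prior and $a\ge0$, both bounds on $\bar F$ are equalities, so the condition is also necessary. \qed

\subsection{Proof of Theorem \ref{oneshot}}

Under a one-shot strategy, $T-h$ is a stopping time. If $m\le1$, then $C$ is $1$-Lipschitz. Dividing $\E[C(T)-C(T-h)]\le0$ by $h$ and letting $h\downarrow0$ gives
\begin{equation}\label{shift}
\E\int_\RR m\,(D'-c)\,\de t\le0 .
\end{equation}

(i) Suppose that $\bar s=s^*$. By Theorem~\ref{main} the arrival process is $R^*$, so \eqref{shift} reads $\int\E[m(m-c)]\,\de t\le0$. Dividing the inequality of Lemma~\ref{nodelay} by $s-t$ and letting $s\downarrow t$ shows that the integrand is nonnegative. Hence it vanishes a.e.

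On $\{G<0\}$ we have $m\in\{0,1\}$, so $m=0$ and $G'\ge0$ there. Therefore $\{G<0\}$ is a half-line $(-\infty,t_0)$, on which $R^*=1$. For almost all $t\in(t_0,\bar t)$ we have $\E[R^*(m-c)]=\E[m(m-c)]=0$. So Chebyshev's inequality for $m/R^*$ and $m$, with weights $R^*$, is tight. As in the proof of Lemma~\ref{nodelay}, this gives $m=c$ on $\{R^*>0\}$. Thus almost all states have the same arrival process, which ends at $\bar t$ by Lemma~\ref{structure}. Since $R^*\le B_\tau$, we get $\tau+1=\bar t$ almost surely, a contradiction.

(ii) For $R=B_\tau$ the left side of \eqref{shift} is $1-c>0$, so the first best is not attained.

Now let $m\le1$. Take $\tilde R$ and $\sigma$ as in the proof of Lemma~\ref{necessary}, and put $v(u)=-\tilde R'(\tau+1-u)$ for $u\ge0$. Before $\sigma$ we have $D'=m=-\tilde R'$. After $\sigma$, both $mD'$ and $(\tilde R')^2$ integrate to $R(\sigma)$. Hence \eqref{shift} gives $\E\int v^2\le c$. Also $0\le v\le1$, $\int v=1$, and $w(\tilde R)=\E\int uv\,\de u-\frac12$.

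Let $g(u)=\min\{1,(L-u)^+/\beta\}$ for $u\ge0$, where
\[
L=\tfrac4{3c},\quad \beta=\tfrac{L^2}2\quad\text{if }c\le\tfrac23,\qquad\qquad \beta=6(1-c),\quad L=1+\tfrac\beta2\quad\text{if }c\ge\tfrac23 .
\]
In both cases $\int g=1$ and $\int g^2=c$. The value $g(u)$ minimizes $(u-L)y+\beta y^2/2$ over $y\in[0,1]$. Integrating this comparison gives $\E\int uv\,\de u\ge\int ug\,\de u$. The last integral equals $4/(9c)$ in the first case and $\frac12+\frac32(1-c)^2$ in the second. Lemma~\ref{necessary} now gives the bounds. \qed

\subsection{Proof of Theorem \ref{ifr}}

Let $R^n=\min\{B_\tau,\rho_n\}$. Inequality \eqref{iter} says that $\frac12\E\min\{B_\tau(t),r\}^2\le c\int_t^\infty\E R^n\,\de s$. The iteration is monotone and $\rho_1\le\rho_0$, so $\rho_n$ decreases to a limit $\rho$. By dominated convergence, $\rho$ is a fixed point of the iteration. In particular, $\min\{B_\tau,\rho\}$ satisfies the inequalities in \eqref{P}.

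\emph{Step 1: $\E R^*\le\E R^n$ for all $n$.} This is clear for $n=0$. Assume it for $n$, fix $t<\bar t$, and let $r=\rho_{n+1}(t)$. If $r=1$, there is nothing to prove. Otherwise \eqref{iter} is an equality, and $r>0$ because $\E R^*>0$ before $\bar t$. Feasibility of $R^*$ then gives $\E R^*(t)^2\le\E R^{n+1}(t)^2$. The value $R^{n+1}(t)$ maximizes $2ry-y^2$ over $y\in[0,B_\tau(t)]$. Taking expectations gives $\E R^*(t)\le\E R^{n+1}(t)$.

In the limit, $\E R^*\le\E\min\{B_\tau,\rho\}$. In particular, $\rho>0$ on $(-\infty,\bar t)$.

\emph{Step 2: each $\rho_n$ is nonincreasing.} This holds for $\rho_0$; assume it for $\rho_n$. Let $\ell_t(y)\le y$ be the Lebesgue measure of $\{x\in[0,y]:x<\rho_n(t+y-x)\}$. It is nonincreasing in $t$. With the substitution $y=s-t+x$, inequality \eqref{iter} becomes
\[
\int_0^\infty\chi_t(y)\,\bar F(t-1+y)\,\de y\ge0,\qquad \chi_t(y)=c\,\ell_t(y)-y\,\one\{y<r\}.
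\]
The function $\chi_t$ is negative on $(0,r)$ and nonnegative afterward. So if $r>0$ satisfies \eqref{iter} at $t<\bar t$, then
\begin{equation}\label{pos}
\bar F(t-1+r)>0 .
\end{equation}
Let $t'<t$ and $\theta=\bar F(t'-1+r)/\bar F(t-1+r)$. By log-concavity, $\bar F(t'-1+y)-\theta\bar F(t-1+y)$ is nonpositive for $y<r$ and nonnegative for $y>r$. Hence
\[
\int\chi_{t'}(y)\bar F(t'-1+y)\,\de y\ge\int\chi_t(y)\bar F(t'-1+y)\,\de y\ge\theta\int\chi_t(y)\bar F(t-1+y)\,\de y\ge0 .
\]
So $r$ satisfies \eqref{iter} at $t'$, and $\rho_{n+1}(t')\ge\rho_{n+1}(t)$.

\emph{Step 3: conclusion.} Consider \eqref{iter} with $\rho$ in place of $\rho_n$. Both sides are continuous. By \eqref{pos}, the left side is strictly increasing in $r$ near $r=\rho(t)$. Hence $\rho$ is continuous on $(-\infty,\bar t)$. By Step 2, $\min\{B_\tau,\rho\}$ is nonincreasing, and by Step 1 its objective is at most $w(R^*)$. It is therefore an optimal profile, and equals $R^*$ by Lemma~\ref{slack}.

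Where $\rho<1$, \eqref{iter} is an equality. Since $\bar F$ is continuous where it is positive, the implicit function theorem applies and gives
\[
\rho\,\bar F(t-1+\rho)\,(1+\rho')-\int_0^\rho\bar F(t-1+x)\,\de x=-c\int_0^\rho\bar F(t-1+x)\,\de x .
\]
This is \eqref{ode}. \qed

\subsection{Proof of Corollary \ref{examples}}

(i) By induction, each $\rho_n$ is constant on $[1,\infty)$, and hence so is $\rho$. If $\lambda\le\lambda_c$, then $B_\tau$ is feasible and $\rho\equiv1$. Otherwise the constant is less than $1$, by monotonicity of $\rho$ and Theorem~\ref{first}. Then \eqref{ode} gives $(1-c)(e^{\lambda\rho}-1)=\lambda\rho$, that is, $\lambda\rho=\lambda_c$.

(ii) Put $z=b+1-t$. For $z\le b$ and $x\ge0$ we have $\bar F(t-1+x)=(z-x)^+/b$. For $0<z\le1$, scaling in \eqref{iter} together with \eqref{pos} shows inductively that $\rho_n/z$ is a constant in $(0,1)$ for each $n\ge1$. The same holds for $\rho$, and \eqref{ode} identifies the constant as $\kappa$. By uniqueness of solutions of \eqref{ode}, $\rho=\kappa z$ until it reaches $1$ at $z=1/\kappa\le b$.

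The agent with label $x$ has deadline $b+1-x/\kappa$ and is served at $\tau+1-x$. Therefore
\[
w(R^*)=\int_0^1\E\big(\tau-b+x(1/\kappa-1)\big)^+\de x=\frac{(1-\kappa)^2}{6\,b\,\kappa^2},
\]
which gives the stated value of $s^*$. \qed

\end{document}
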